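\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\A{\mathcal{A}}
\def\HH{\mathcal{H}}
\def\F{\mathcal{F}}
\def\PP{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title[Shape optimization on pseudoconvex sets]{A shape optimization problem on pseudoconvex sets with prescribed topology of the sections}
\author{Claude}
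\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize scaling free functionals of the form $P(\O)T^q(\O)|\O|^{-\alpha}$, where $P$ is the perimeter and $T$ the torsional rigidity. Briani, Buttazzo and Prinari treated planar sets with at most $k$ holes by means of two planar theorems, due to Sz.-Nagy and to \v Sver\'ak. We prove that both theorems hold in every dimension for pseudoconvex sets with at most $k$ holes on each complex line. In these classes P\'olya's sharp inequality $3TP^2\ge|\O|^3$ holds if and only if $k\le1$. In particular it holds for every bounded Lipschitz Runge domain of holomorphy. For $q\le1/2$ the infimum has the exact order $(\log k/k)^q$, and for $q<1/2$ a relaxed optimal domain exists.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the minimization, under a topological constraint and in any dimension $d\ge2$, of a functional $F_q$ built from the perimeter $P(\O)$, the $q$-th power of the torsional rigidity $T(\O)$ and the volume $|\O|$. Without constraints the infimum is zero \cite{BBP1}. In \cite{BBP2} Briani, Buttazzo and Prinari showed that for $q\le1/2$ it is positive among planar Lipschitz sets with at most $k$ holes, and that for $k\le1$ these sets satisfy P\'olya's inequality \cite{Po}
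\be\label{polya}
T(\O)\ge\frac{|\O|^3}{3P(\O)^2}.
\ee
They also observed that, for $d\ge3$, bounding the number of components of the complement no longer helps. Their work rests on Sz.-Nagy's theorem on interior parallels \cite{Na} and on \v Sver\'ak's continuity theorem for the Dirichlet problem \cite{Sv}.

We ask whether their classes are the planar case of classes which are defined in every dimension, contain the convex sets, and still obey these two theorems. The answer is yes. Every open subset of $\C$ is pseudoconvex, and this hypothesis, invisible in the plane, is the one we retain. The holes are then counted on complex lines.

For $d\ge3$, inequality \eqref{polya} and its analogue for the first eigenvalue are known for convex sets; see \cite{DG,Br}, and \cite{AGS} for quantitative versions. The same proof works for smooth mean convex sets, whose distance function is superharmonic \cite{LLL}. Inequalities of Sz.-Nagy type for convex sets are in \cite{AG}. Pseudoconvexity gives no pointwise lower bound on the mean curvature (see \cite{DD}), so these arguments do not apply here. \v Sver\'ak's theorem has been extended to the $p$-Laplacian with $p>d-1$ in \cite{BT}, and to the Laplacian under a uniform capacity density condition in \cite{BZ}. For $k\ge1$ our classes satisfy no such condition. To our knowledge, neither theorem has been considered for pseudoconvex sets.

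The proof of the Sz.-Nagy inequality has three steps:
\begin{itemize}
\item[-] passing to an interior parallel set creates no holes on any complex line, by the maximum principle;
\item[-] the total mean curvature of a smooth set is an average of the Euler characteristics of its complex sections, plus a term involving the Levi form;
\item[-] the distance function can be smoothed without leaving the class, with an error of the right sign.
\end{itemize}

Section \ref{spre} contains the definitions and a summary of the results. In Section \ref{spar} we extend Sz.-Nagy's theorem. In Section \ref{shau} we extend \v Sver\'ak's theorem and compute the relaxed functional. Section \ref{sexis} is devoted to the optimization problem.

\section{Preliminaries}\label{spre}

For a nonempty bounded open set $\O\subset\R^d$ and $q>0$ we set, as in \cite{BBP1},
$$F_q(\O)=\frac{P(\O)T^q(\O)}{|\O|^{\alpha_q}},\qquad\alpha_q=1+q+\frac{2q-1}d,$$
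where $P$ is De Giorgi's perimeter and
$$T(\O)=\max_{u\in H^1_0(\O)\setminus\{0\}}\Big(\int_\O u\,dx\Big)^2\Big(\int_\O|\nabla u|^2dx\Big)^{-1}.$$
The functional $T$ is increasing, additive on disjoint open sets, and bounded by a constant times $|\O|^{1+2/d}$. Let $u_\O\in H^1_0(\O)$ solve $-\Delta u_\O=1$. Testing the equations gives
\be\label{drop}
T(\O)-T(\O')=\int|\nabla(u_\O-u_{\O'})|^2dx\qquad\text{if }\O'\subset\O.
\ee
We write $\lambda(\O)$ for the first Dirichlet eigenvalue, and
$$\delta=\delta_\O=\dist(\cdot,\O^c),\quad\O(t)=\{\delta>t\},\quad A(t)=|\O(t)|,\quad L(t)=\HH^{d-1}(\{\delta=t\}).$$
By the coarea formula, $A(t)=\int_t^\infty L(s)\,ds$ for $t\ge0$.

An open set $V\subset\C^N$ is \emph{pseudoconvex} if $-\log\dist(\cdot,V^c)$ is plurisubharmonic (psh) in $V$, that is, subharmonic on every complex line. We use the following standard facts (see \cite[Section 2.6]{Ho}):
\begin{itemize}
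\item[-] open convex sets and all open subsets of $\C$ are pseudoconvex;
\item[-] pseudoconvexity is preserved by finite intersections, by products, by slicing with complex affine subspaces, and by passing to $\{f<c\}$ when $f$ is continuous and psh in $V$;
\item[-] a smooth pseudoconvex set has nonnegative Levi form.
\end{itemize}

To include odd dimensions, let $N=\lceil d/2\rceil$ and let $\Pi:\C^N\to\R^d$ be the identity if $d=2N$, and $\Pi(z)=(z_1,\dots,z_{N-1},\re z_N)$ if $d=2N-1$. Put $\widehat\O=\Pi^{-1}(\O)$ and $\hat f=f\circ\Pi$. We call $\O$ pseudoconvex, or $f$ psh, when $\widehat\O$, or $\hat f$, has this property. Since $\hat\delta$ is the distance from $\widehat\O^c$, the set $\O$ is pseudoconvex exactly when $-\log\delta$ is psh in $\O$.

A \emph{hole} of $\O$ on an affine complex line $\ell\subset\C^N$ is a bounded component of $\ell\setminus\widehat\O$. Our classes are
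$$\A_k=\big\{\O\subset\R^d\text{ bounded, open, pseudoconvex, with at most $k$ holes on each }\ell\big\}.$$
For $d=2$ these are the classes of \cite{BBP2}, together with the empty set. For $d=3$ the holes are those of the sections of $\O$ by the planes not parallel to the third axis. If $d$ is odd and $\ell$ is parallel to the $z_N$-axis, then $\ell\setminus\widehat\O$ is a union of real lines and there are no holes. In all other cases $\ell\cap\widehat\O$ is bounded. Examples are given in Remark \ref{examples}.

Let
$$m_{q,k}=\inf\big\{F_q(\O)\ :\ \O\in\A_k\text{ nonempty and Lipschitz}\big\}.$$
For $q>1/2$ thin boxes give $m_{q,k}=0$, see \cite{BBP1}. Our main results, valid for every $d\ge2$, are the following.
\begin{itemize}
\item[-] If $\O\in\A_k$ then $A''(t)\ge(1-k)W(\O(t))$, where $W$ measures the complex lines meeting a set and equals $2\pi$ in the plane (Theorem \ref{nagy}).
\item[-] For equi-bounded sets in $\A_k$, co-Hausdorff convergence implies $\gamma$-convergence (Theorem \ref{sverak}).
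\item[-] We have $m_{1/2,0}=m_{1/2,1}=3^{-1/2}>m_{1/2,2}$ (Theorem \ref{tpolya} and Corollary \ref{threshold}).
\item[-] For $q\le1/2$ and $k\ge2$, $m_{q,k}$ is comparable to $(\log k/k)^q$ (Theorem \ref{order}). The planar lower bound in \cite{BBP2} is of order $1/k$.
\item[-] The relaxed perimeter is the inner Minkowski content, and for $q<1/2$ the relaxed functional has a minimizer in $\A_k$ (Proposition \ref{relax} and Theorem \ref{exist}).
\end{itemize}

\section{Interior parallel sets of pseudoconvex domains}\label{spar}

We detect holes by the following criterion.
\begin{itemize}
\item[$(*)$] A bounded open set $U\subset\C$ has at least $j$ holes if and only if there are pairwise disjoint bounded open sets $D_1,\dots,D_j$ with $\partial D_i\subset U$ and $D_i\not\subset U$.
\end{itemize}
Indeed, if there are $j$ holes then $\C\setminus U$ splits into $j+1$ disjoint nonempty closed sets. All but one are compact, and we take small neighborhoods of these. Conversely, a component of $\C\setminus U$ which meets $D_i$ is contained in $D_i$.

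\begin{lemm}\label{stable}
\begin{enumerate}
\item[(i)] If $\O\in\A_k$ and $f$ is continuous and psh in $\O$, then $G=\{x\in\O:f(x)<c\}\in\A_k$. In particular $\O(t)\in\A_k$, and $\O\cap Q\in\A_k$ for every open convex polyhedron $Q$.
\item[(ii)] If $U\subset\C$ is bounded and open with at most $k$ holes, and $C\subset\R^{d-2}$ is bounded, open and convex, then $U\times C\in\A_k$.
\end{enumerate}
\end{lemm}

\begin{proof}
All these sets are pseudoconvex. For (i), let $D_1,\dots,D_j\subset\ell$ be as in $(*)$ for $\ell\cap\widehat G$. If $D_i\subset\widehat\O$, the maximum principle gives $\hat f<c$ in $D_i$, a contradiction. So the same sets satisfy $(*)$ for $\ell\cap\widehat\O$, and $j\le k$. The particular cases correspond to $f=-\log\delta$ and to $f$ convex.

In (ii), each section is either convex or the intersection of an affine copy of $U$ with a convex set. A convex set containing $\partial D_i$ contains $D_i$, so $(*)$ applies again.
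\end{proof}

\begin{rem}\label{examples}
Bounded open convex sets belong to $\A_0$.

For $d=2N$, so does every bounded Runge domain of holomorphy, and in particular every bounded polynomial polyhedron $\{|p_1|<1,\dots,|p_m|<1\}$. Indeed such a set contains the polynomial hull of each of its compact subsets \cite[Section 2.7]{Ho}, and the hull of $\partial D_i$ contains $D_i$. If $G\in\A_0$ and $p$ is a polynomial of degree $k$, then $G\setminus\{p=0\}$ is in $\A_k$, and hence so is $G\cap\{|p|>\eps\}$.

For $d=3$, let $U$ be as in (ii) and let $f$ and $-g$ be bounded, continuous and subharmonic in $U$. Then $\{(z,s):z\in U,\ f(z)<s<g(z)\}\in\A_k$.
\end{rem}

Let $\sigma$ be the uniform probability measure on the unit sphere of $\C^N$. For a unit vector $v$ put $E_v=\Pi(\C v)$ and $J(v)=|\Pi v\wedge\Pi(iv)|$. For $\sigma$-a.e.\ $v$ the space $E_v$ is a plane, and $J\equiv1$ when $d$ is even. For $y\in E_v^\perp\subset\R^d$ let
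$$\O_{y,v}=\{\zeta\in\C\ :\ y+\Pi(\zeta v)\in\O\},$$
which is a section of $\widehat\O$ by a complex line. We define
$$W(\O)=2\pi N\int J(v)\,\HH^{d-2}\big(\{y\in E_v^\perp:\O_{y,v}\ne\emptyset\}\big)\,d\sigma(v).$$
This quantity is increasing in $\O$, translation invariant, and finite on bounded sets. For $d=2$ it equals $2\pi$ on nonempty sets.

For even $d$, identity \eqref{crofton} below is a Crofton formula of Hermitian integral geometry, see \cite{AbGS}. We include a direct proof which covers all $d$.

\begin{lemm}\label{mean}
Let $G\in\A_k$ be smooth, and let $H$ be the sum of the principal curvatures of $\partial G$, positive for balls. Then
$$\int_{\partial G}H\,d\HH^{d-1}\ge(1-k)W(G).$$
\end{lemm}

\begin{proof}
Write $G=\{\varrho<0\}$, where $\varrho$ is smooth, vanishes only on $\partial G$, and $\nu=\nabla\varrho$ has unit length there. Fix $v$ with $J(v)>0$ and set
$$a=\Pi v,\quad b=\Pi(iv),\quad w=\big((a\cdot\nu)^2+(b\cdot\nu)^2\big)^{1/2},\quad\tau=\frac{(a\cdot\nu)b-(b\cdot\nu)a}{w}.$$
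The points where $w=0$ are the critical points of the projection $\partial G\to E_v^\perp$. By Sard's theorem, for a.e.\ $y$ the section $G_{y,v}$ is smooth, with boundary curvature $D^2\varrho(\tau,\tau)/w$. The Gauss--Bonnet formula gives
$$2\pi\chi(G_{y,v})=\int_{\partial G_{y,v}}\frac{D^2\varrho(\tau,\tau)}{w}\,ds,$$
where $\chi$ is the number of components minus the number of holes.

The linear map $\Phi(\zeta,y)=y+\Pi(\zeta v)$ from $\C\times E_v^\perp$ to $\R^d$ has Jacobian $J(v)$. Let $g=\varrho\circ\Phi$. On the hypersurface $\{g=0\}$, the projection onto $y$ has coarea factor $w/|\nabla g|$, and $\Phi$ has area factor $J(v)/|\nabla g|$. Therefore
\be\label{onedir}
2\pi J(v)\int_{E_v^\perp}\chi(G_{y,v})\,dy=\int_{\partial G\cap\{w>0\}}D^2\varrho(\tau,\tau)\,d\HH^{d-1}.
\ee

We now average in $v$ at a fixed boundary point. Let $n=\nabla\hat\varrho$, $Q=D^2\hat\varrho$, and let $Z=\{n,in\}^\perp$ be the complex tangent space. Write $v=\alpha n+v'$ with $\alpha\in\C$ and $v'\in Z$. Then $a\cdot\nu=\re\alpha$ and $b\cdot\nu=-\im\alpha$. So $w=|\alpha|>0$ for a.e.\ $v$, and $D^2\varrho(\tau,\tau)=Q(\hat\tau,\hat\tau)$ with
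$$\hat\tau=i\frac{\bar\alpha}{|\alpha|}v=|\alpha|\,in+i\frac{\bar\alpha}{|\alpha|}v'.$$
The mean of $|\alpha|^2$ is $1/N$. Given $\alpha$, the last vector is uniformly distributed on the sphere of radius $(1-|\alpha|^2)^{1/2}$ of $Z$, a space of real dimension $2N-2$. Hence
$$N\int Q(\hat\tau,\hat\tau)\,d\sigma=Q(in,in)+\tfrac12\tr_ZQ=H-\tfrac12\tr_ZQ.$$
Together with \eqref{onedir} this gives
\be\label{crofton}
\int_{\partial G}H=2\pi N\int J(v)\int_{E_v^\perp}\chi(G_{y,v})\,dy\,d\sigma(v)+\frac12\int_{\partial G}\tr_ZQ.
\ee
Here $\tr_ZQ\ge0$, because it is a positive multiple of the trace of the Levi form. Finally, $\chi(G_{y,v})\ge1-k$ for every nonempty smooth section.
\end{proof}

We can now prove the main result of this section. No regularity of $\O$ is assumed. For $d=2$ it is Sz.-Nagy's theorem.

\begin{theo}\label{nagy}
For every $\O\in\A_k$ we have, in the sense of distributions on $(0,\infty)$,
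\be\label{enagy}
A''(t)\ge(1-k)\,W(\O(t)).
\ee
In particular, if $k\le1$ the function $t\mapsto|\O(t)|$ is convex.
\end{theo}

\begin{proof}
Let $\psi=-\log\delta$, and let $\psi_\eps$ be its convolution with a standard mollifier supported in $B_\eps$. This is a smooth psh function in $\O(\eps)$. The function $\delta_\eps=e^{-\psi_\eps}$ is a geometric mean of values of $\delta$, so $|\delta_\eps-\delta|\le\eps$. For $t>2\eps$ put
\be\label{Geps}
G^\eps_t=\{x\in\O(\eps):\delta_\eps(x)>t\},\qquad\text{so that}\quad\O(t+\eps)\subset G_t^\eps\subset\O(t-\eps).
\ee
These sets are in $\A_k$ by Lemma \ref{stable}, and they are smooth for a.e.\ $t$ by Sard's theorem.

Fix $0\le\phi\in C_c^\infty(0,\infty)$, choose $s>0$ with $\phi=0$ on $(0,3s]$, and let $\eps<s$. Then $\phi(\delta_\eps)$ is supported in the compact set $S=\{\delta\ge2s\}$. Put $\nu_\eps=-\nabla\delta_\eps/|\nabla\delta_\eps|$ off the critical set of $\delta_\eps$, and $\nu_\eps=0$ on it. The mean curvature of the level sets satisfies
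$$|\nabla\delta_\eps|H=-\Delta\delta_\eps+D^2\delta_\eps(\nu_\eps,\nu_\eps),$$
and $D^2\delta_\eps=0$ a.e.\ on the critical set. We multiply by $\phi(\delta_\eps)$ and integrate. An integration by parts, the coarea formula and Lemma \ref{mean} give
\be\label{weak}
\int\phi'(\delta_\eps)|\nabla\delta_\eps|^2dx+\int\phi(\delta_\eps)D^2\delta_\eps(\nu_\eps,\nu_\eps)\,dx\ge(1-k)\int\phi(t)W(G^\eps_t)\,dt.
\ee

Since $\psi(x)=\sup_{y\notin\O}(-\log|x-y|)$, in $\O(s)$ we have $|\nabla\psi|\le s^{-1}$ and, as distributions, $D^2\psi\ge-s^{-2}I$. The same bounds hold for $\psi_\eps$ on $S$. Thus on $S$, uniformly in $\eps$, the gradient of $\delta_\eps$ is bounded and
$$D^2\delta_\eps=\delta_\eps\big(\nabla\psi_\eps\otimes\nabla\psi_\eps-D^2\psi_\eps\big)\le CI.$$
By Alexandrov's theorem, $\psi$ has a second order Taylor expansion at a.e.\ $x\in\O$. Convolving this expansion shows that $\nabla\delta_\eps(x)\to\nabla\delta(x)$ and $D^2\delta_\eps(x)\to D^2\delta(x)$ at such points. Moreover $|\nabla\delta(x)|=1$, and $\delta$ is affine on the segment from $x$ to its nearest point in $\O^c$, whose direction is $-\nabla\delta(x)$. Hence
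$$D^2\delta_\eps(\nu_\eps,\nu_\eps)\to D^2\delta(\nabla\delta,\nabla\delta)=0\qquad\text{a.e.\ in }S.$$
By Fatou's lemma the second integral in \eqref{weak} has nonpositive upper limit. The first one tends to
$$\int_\O\phi'(\delta)\,dx=\int\phi'L\,dt=\int\phi''A\,dt.$$
By \eqref{Geps}, $W(G_t^\eps)$ converges boundedly to $W(\O(t))$ at each continuity point of this monotone function of $t$. Letting $\eps\to0$ in \eqref{weak} proves \eqref{enagy}.
\end{proof}

\begin{coro}\label{content}
Let $\O\in\A_k$ and $\beta=(k-1)_+W(\O)$. The limit
$$\PP(\O)=\lim_{t\to0^+}\frac{|\O\setminus\O(t)|}{t}\in[0,\infty]$$
exists, and
\be\label{bounds}
L(t)\le\PP(\O)+\beta t\quad\text{for a.e. }t,\qquad|\O\setminus\O(t)|\le\PP(\O)t+\tfrac12\beta t^2\quad\text{for all }t>0.
\ee
Moreover $\PP(\O)\ge P(\O)$, with equality if $\O$ is Lipschitz.
\end{coro}

\begin{proof}
The function $A(t)+\beta t^2/2$ is continuous and convex on $[0,\infty)$. This gives the existence of the limit and \eqref{bounds}. The functions $\min(\delta/t,1)$ tend to the characteristic function of $\O$ in $L^1$ and have total variation $|\O\setminus\O(t)|/t$, so $P\le\PP$. Finally, the outer Minkowski content of a compact set with Lipschitz boundary is its perimeter \cite{ACV}; we apply this to $\overline B_R\setminus\O$ with $R$ large.
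\end{proof}

\begin{rem}
The constant in \eqref{enagy} is optimal. Let $\O=U\times(0,R)^{d-2}$, with $U$ smooth, connected and with exactly $k$ holes. Since $|\det(\Pi v,\Pi(iv),e_3,\dots,e_d)|=|v_1|^2$ has mean $1/N$, for small $t$ both sides equal $(2\pi(1-k)+o(1))R^{d-2}$ as $R\to\infty$.

Pseudoconvexity cannot be dropped when $d\ge3$. Remove from $B_1$ a set of $j$ points of $B_{1/2}$, no four in a plane, with mutual distances at least $2t_j$, where $t_j=cj^{-1/d}$. There are at most three holes on each line and $\PP=P(B_1)$. However $|\O\setminus\O(t_j)|\ge c^d|B_1|$, which violates \eqref{bounds} for large $j$.
\end{rem}

We shall also need to cut a set into pieces. Put $V_i(s)=|\O\cap\{x_i<s\}|$, a Lipschitz function of $s$.

\begin{lemm}\label{cut}
Let $\O\in\A_k$, and let $I$ be a finite set of pairs $(i,s)$ such that $V_i$ is differentiable at $s$. Let $Q$ range over the open cells into which the hyperplanes $\{x_i=s\}$, $(i,s)\in I$, divide $\R^d$. Then $\O\cap Q\in\A_k$ and
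$$\sum_QT(\O\cap Q)\le T(\O),\qquad\sum_Q\PP(\O\cap Q)\le\PP(\O)+2\sum_{(i,s)\in I}V_i'(s).$$
\end{lemm}

\begin{proof}
Only the last inequality needs a proof. A point of $\O\cap Q$ within distance $t$ of $(\O\cap Q)^c$ is within distance $t$ of $\O^c$ or of one of the hyperplanes. The total volume of these points is thus at most $|\O\setminus\O(t)|+\sum_I(V_i(s+t)-V_i(s-t))$. Divide by $t$ and let $t\to0$.
\end{proof}

\section{Continuity of volume and torsion for co-Hausdorff convergence}\label{shau}

We write $\O_n\overset{H^c}{\to}\O$ when the open sets $\O_n$ lie in a fixed ball and $\delta_{\O_n}\to\delta_\O$ uniformly. Every equi-bounded sequence has a subsequence converging in this sense, and each compact subset of the limit is contained in $\O_n$ for large $n$ (see \cite[Chapter 2]{HP}).

\begin{theo}\label{volume}
Let $\O_n\in\A_k$ and $\O_n\overset{H^c}{\to}\O$. Then $\O\in\A_k$ and $\PP(\O)\le\liminf_n\PP(\O_n)$. If $\sup_n\PP(\O_n)<\infty$, then $|\O_n\triangle\O|\to0$.
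\end{theo}

\begin{proof}
Write $\delta_n=\delta_{\O_n}$. The function $-\log\delta$ is psh in $\O$, as a locally uniform limit of psh functions. Let $D_1,\dots,D_j$ be as in $(*)$ for $\ell\cap\widehat\O$. Choose $\eps>0$ with $\hat\delta\ge2\eps$ on all the $\partial D_i$, and then $n$ with $\|\delta_n-\delta\|_\infty<\eps$. Thus $\hat\delta_n>\eps$ on $\partial D_i$. If $D_i\subset\widehat\O_n$, the maximum principle for $-\log\hat\delta_n$ gives $\hat\delta_n>\eps$ in $D_i$, hence $D_i\subset\widehat\O$, which is false. So $\O_n$ has at least $j$ holes on $\ell$, and $j\le k$.

By \eqref{bounds} there is a constant $C$ such that, for all $n$ and $t$,
\be\label{layer}
|\{0<\delta_n\le t\}|\le t\,\PP(\O_n)+Ct^2.
\ee
Fatou's lemma gives $|\{0<\delta<t\}|\le t\liminf_n\PP(\O_n)+Ct^2$, and the semicontinuity follows. If $\|\delta_n-\delta\|_\infty\le t$, then $\O_n\triangle\O\subset\{0<\delta_n\le t\}\cup\{0<\delta\le t\}$. So \eqref{layer} also gives the last assertion.
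\end{proof}

We turn to \v Sver\'ak's theorem. Let $\Lambda$ be the invariant measure on the complex lines $y+\C v$ of $\C^N$ given by $dy\,d\sigma(v)$, $y\in(\C v)^\perp$. By Fubini's theorem, $\int(\int_\ell g)\,d\Lambda=\int_{\C^N}g$ for $g\ge0$.

The next lemma says that the complement of a pseudoconvex set is met by many lines. It combines the local maximum principle for such complements \cite{Sl} with the idea of Alexander's estimate for projections of polynomial hulls \cite{Al}. We give a complete proof.

\begin{lemm}\label{lines}
Let $N\ge2$, let $V\subset\C^N$ be pseudoconvex and $z\notin V$. For every $r>0$, the lines meeting $\overline B_r(z)\setminus V$ have $\Lambda$-measure at least $c_Nr^{2N-2}$, where $c_N>0$.
\end{lemm}

\begin{proof}
We may take $z=0$ and $r=1$. Let $K=\overline B_1\setminus V$.

Suppose first that $N=2$. Fix $c>0$ such that $\frac2\pi\int_O\big|\log|\zeta-\xi|\big|\,d\xi\le\frac1{10}$ whenever $|\zeta|\le1$ and $O\subset\{|\xi|<2\}$ has area less than $c$. We claim that one of the two coordinate projections of $K$ has area at least $c$. If not, they are contained in open sets $O_1,O_2$ of this kind. Put
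$$p_j(\zeta)=\frac2\pi\int_{O_j}\log|\zeta-\xi|\,d\xi,\qquad\varphi(z)=p_1(z_1)+p_2(z_2)-\frac{|z|^2}2.$$
Then $\varphi(0)\ge-1/5$, while $\varphi\le-3/10$ on $\partial B_1$. So $\varphi|_K$ attains its maximum at a point $a\in B_1$. Since $p_j-|\zeta|^2$ is harmonic in $O_j$, near a small closed ball $\overline B\subset B_1$ centered at $a$ we have
$$\varphi(z)-\varphi(a)=\re g(z)+\tfrac12|z-a|^2,$$
with $g$ holomorphic and $g(a)=0$. Consequently
\be\label{inV}
\{z\in\overline B\setminus\{a\}:\re g(z)\ge0\}\subset V.
\ee
If $g\equiv0$ we replace it by $z_1-a_1$, and \eqref{inV} remains true. For each regular value $s$ of $g$ with $\re s>0$, the complex curve $\Gamma_s=\{g=s\}\cap\overline B$ lies in $V$. Its boundary lies in $\{\re g\ge0\}\cap\partial B$, a fixed compact subset of $V$. By the maximum principle, $-\log\dist(\cdot,V^c)$ is bounded above on $\Gamma_s$ uniformly in $s$. But $g$ is an open map, so $\dist(a,\Gamma_s)\to0$ as $s\to0$. Since $a\notin V$, this is a contradiction, and the claim is proved.

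Now let $N\ge2$. For a Hermitian orthonormal pair $(v,w)$ put
$$S(v,w)=\{\zeta\in\C:(\zeta w+\C v)\cap K\ne\emptyset\}.$$
The claim, applied in $\C v+\C w$, gives $\max\{|S(v,w)|,|S(w,v)|\}\ge c$. By polar coordinates in $(\C v)^\perp$, the measure of the lines meeting $K$ is a dimensional constant times the mean over all pairs of
$$\int_{S(v,w)}|\zeta|^{2N-4}d\zeta\ge c_N'\,|S(v,w)|^{N-1}.$$
The mean is invariant under the exchange of $v$ and $w$, and the lemma follows.
\end{proof}

\begin{theo}\label{sverak}
Let $\O_n\in\A_k$ and $\O_n\overset{H^c}{\to}\O$. Then $\O_n$ $\gamma$-converges to $\O$: for every $f\in L^2(\R^d)$, the solutions of $-\Delta u_n=f$ in $H^1_0(\O_n)$ converge in $H^1(\R^d)$ to the solution in $H_0^1(\O)$. In particular $T(\O_n)\to T(\O)$.
\end{theo}

\begin{proof}
The case $d=2$ is \cite{Sv}, so let $d\ge3$. It suffices to prove that if $u_n\in H^1_0(\O_n)$ and $u_n\rightharpoonup u$ in $H^1(\R^d)$, then $u\in H^1_0(\O)$. Indeed, functions of $C_c^\infty(\O)$ are admissible tests in $\O_n$ for large $n$. This identifies the weak limit of the solutions, and $\int|\nabla u_n|^2=\int fu_n$ then gives strong convergence.

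By density we may assume $u_n\in C_c^\infty(\O_n)$. We have $u_n\to u$ in $L^2$, and along a subsequence $|\nabla u_n|^2dx$ converges weakly to a finite measure $\mu$. Identify $u$ with its precise representative. We use three standard facts:
\begin{itemize}
\item[-] $u\in H^1_0(\O)$ if $u=0$ on $\O^c$ outside a set of zero capacity \cite[Chapter 3]{HP};
\item[-] sets of finite $\HH^{d-2}$ measure have zero capacity, and outside a set of zero capacity every point is an $L^2$ Lebesgue point of $u$ \cite[Sections 4.7, 4.8]{EG};
\item[-] $r^{2-d}\mu(\overline B_r(x))\to0$ as $r\to0$ outside a set of $\sigma$-finite $\HH^{d-2}$ measure \cite[Theorem 2.56]{AFP}.
\end{itemize}
Let $\eta>0$ be a dimensional constant to be chosen. Let $X_j$ be the bounded set of the points $x\in\O^c$ such that $u(x)\ne0$ and
\be\label{small}
r^{-2}\int_{B_{3r}(x)}|u-u(x)|^2+\mu\big(\overline B_{3r}(x)\big)<\eta\,u(x)^2r^{d-2}\qquad\text{for all }r<1/j.
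\ee
By these facts it is enough to show that $\HH^{d-2}(X_j)<\infty$ for every $j$.

Fix $x\in X_j$, $z\in\Pi^{-1}(x)$ and $r<1/j$. For large $n$ the ball $B_{r/2}(z)$ contains a point outside $\widehat\O_n$. By Lemma \ref{lines}, the lines meeting $\overline B_r(z)\setminus\widehat\O_n$ then have measure at least $c_0r^{2N-2}$.

On such a line $\ell$, consider the circles with radius in $(r,2r)$ centered at the point nearest to $z$. They lie in $B_{3r}(z)$ and surround $\ell\cap\overline B_r(z)$. If one of them is contained in $\widehat\O_n$, then $\O_n$ has a hole on $\ell$ inside $B_{3r}(z)$. Otherwise $w_n=\hat u_n-u(x)$ takes the value $-u(x)$ on each circle. On each circle we have $\max w_n^2\le C\int(r^{-1}w_n^2+r|\nabla w_n|^2)$, and integration in the radius gives
\be\label{bad}
u(x)^2\le C\int_{\ell\cap B_{3r}(z)}\big(r^{-2}w_n^2+|\nabla w_n|^2\big).
\ee
By Chebyshev's inequality, the lines satisfying \eqref{bad} have measure at most
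$$\frac{C(6r)^{2N-d}}{u(x)^2}\int_{B_{3r}(x)}\big(r^{-2}|u_n-u(x)|^2+|\nabla u_n|^2\big).$$
By \eqref{small} this is at most $C_1\eta r^{2N-2}$ for large $n$. Choose $\eta=c_0/(2C_1)$. Then, for large $n$, there is a set of lines of measure at least $c_0r^{2N-2}/2$ on each of which $\O_n$ has a hole inside $B_{3r}(z)$.

Take now $m$ points of $X_j$ with mutual distances at least $6r$. Above them, in a fixed bounded subset of $\C^N$, we can find at least $m(6r)^{d-2N}$ points $z$ with the same separation. The balls $B_{3r}(z)$ are disjoint, so for a fixed large $n$ each line is counted for at most $k$ of them. The lines meeting a fixed bounded set have finite measure. Therefore
$$m\,r^{d-2N}r^{2N-2}\le Ck,$$
with $C$ independent of $r$. Thus $X_j$ is covered by at most $Ckr^{2-d}$ balls of radius $6r$, for every $r<1/j$. Hence $\HH^{d-2}(X_j)<\infty$.
\end{proof}

For nonempty $\O\in\A_k$ define
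$$\F_q(\O)=\frac{\PP(\O)T^q(\O)}{|\O|^{\alpha_q}}.$$
The next result shows that this is the relaxation of $F_q$. For $d=2$ it identifies the relaxed perimeter $\PP_k$ of \cite{BBP2}, which is estimated there from above and below, and shows that it does not depend on $k$.

\begin{prop}\label{relax}
Let $\O\in\A_k$ be nonempty. Among the sequences of Lipschitz sets $\O_n\in\A_k$ with $\O_n\overset{H^c}{\to}\O$, the least values of $\liminf_nP(\O_n)$ and $\liminf_nF_q(\O_n)$ are $\PP(\O)$ and $\F_q(\O)$. Both are attained by a sequence of smooth sets compactly contained in $\O$. In particular
$$m_{q,k}=\inf\{\F_q(\O):\emptyset\ne\O\in\A_k\}.$$
\end{prop}

\begin{proof}
The lower bound for the perimeters is in Theorem \ref{volume}. If $F_q(\O_n)$ is bounded along a subsequence, so is $P(\O_n)$, because $T(\O_n)\to T(\O)>0$. The volumes then converge, and the lower bound for $F_q$ follows.

For the converse, fix a small $s>0$. By the coarea formula and dominated convergence, the sets \eqref{Geps} satisfy
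$$\lim_{\eps\to0}\int_s^{2s}P(G^\eps_t)\,dt=A(s)-A(2s)\le s\big(\PP(\O)+2\beta s\big).$$
So there are $\eps<s/2$ and a regular value $t\in(s,2s)$ such that $G=G^\eps_t$ has $P(G)\le\PP(\O)+(2\beta+1)s$. Also $\O(3s)\subset G\Subset\O$. As $s\to0$, these sets converge to $\O$ in the co-Hausdorff sense, in volume and in torsional rigidity.
\end{proof}

\section{P\'olya's inequality and existence of relaxed solutions}\label{sexis}

With Theorem \ref{nagy} at hand, P\'olya's test functions \cite{Po} can be used in every dimension.

\begin{theo}\label{tpolya}
For every nonempty $\O\in\A_1$,
$$T(\O)\ge\frac{|\O|^3}{3\,\PP(\O)^2},\qquad\lambda(\O)\le\frac{\pi^2}4\,\frac{\PP(\O)^2}{|\O|^2}.$$
\end{theo}

\begin{proof}
We may assume $\PP(\O)<\infty$. Let $M=|\O|$ and $h(t)=M-A(t)$. By \eqref{bounds}, $0\le h'=L\le\PP(\O)$ a.e. For $f\in C^1([0,M])$ with $f(0)=0$, the function $u=f(h(\delta))$ is Lipschitz and vanishes outside $\O$, so it is in $H^1_0(\O)$. By the coarea formula, $\int_\O u^j=\int_0^Mf^j$ for $j=1,2$, and
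$$\int_\O|\nabla u|^2dx=\int_0^\infty f'(h)^2L^3\,dt\le\PP(\O)^2\int_0^M(f')^2ds.$$
The choice $f(s)=Ms-s^2/2$, for which $\int f=\int(f')^2=M^3/3$, gives the first inequality. The choice $f(s)=\sin(\pi s/2M)$ gives the second.
\end{proof}

\begin{coro}\label{threshold}
We have $m_{1/2,0}=m_{1/2,1}=3^{-1/2}$, and $m_{1/2,k}<3^{-1/2}$ for $k\ge2$.
\end{coro}

\begin{proof}
The lower bound is Theorem \ref{tpolya}. The box $(0,\eps)\times(0,1)^{d-1}$ has $T\le\eps^3/12$ and $P\to2$ as $\eps\to0$, which gives the equalities.

For a planar Lipschitz set $U$, slicing gives $T(U\times(0,R)^{d-2})\le R^{d-2}T(U)$. Hence
$$\limsup_{R\to\infty}F_{1/2}\big(U\times(0,R)^{d-2}\big)\le F_{1/2}(U).$$
By Lemma \ref{stable} it remains to find a planar set with two holes and $F_{1/2}<3^{-1/2}$.

The annulus $U_R=\{R-1<|x|<R+1\}$ has area and perimeter $4\pi R$, and
$$T(U_R)=\pi R^3+\pi R-\frac{2\pi R^2}{\log\frac{R+1}{R-1}}=\frac{4\pi R}3+O(R^{-1}).$$
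Let $U=U_R\setminus\overline B_\eps(x_0)$, with $|x_0|=R$ and $\eps\le1/2$. Comparison with $B_1(x_0)$ shows that $u_{U_R}-u_U\ge3/16$ on $B_\eps(x_0)$. The annulus lies in a half-plane whose boundary has distance $1$ from $x_0$, and the capacity of $B_\eps(x_0)$ in this half-plane is $2\pi/\operatorname{arcosh}(1/\eps)$. By \eqref{drop},
$$T(U_R)-T(U)\ge\gamma_\eps:=\Big(\frac3{16}\Big)^2\frac{2\pi}{\log(2/\eps)}.$$
Therefore
$$3F_{1/2}(U)^2\le1+\frac{4\pi\eps+3\pi\eps^2-3\gamma_\eps}{4\pi R}+O(R^{-2}).$$
This is less than $1$ if we take first $\eps$ small and then $R$ large.
\end{proof}

To pass to other exponents we use the identity
\be\label{interp}
\F_q(\O)=\F_{1/2}(\O)^{2q}\Big(\frac{\PP(\O)}{|\O|^{1-1/d}}\Big)^{1-2q}.
\ee

\begin{theo}\label{order}
There are constants $c,C>0$, depending only on $d$, such that
$$c\Big(\frac{\log k}k\Big)^q\le m_{q,k}\le C\Big(\frac{\log k}k\Big)^q\qquad\text{for all }k\ge2,\ 0<q\le\tfrac12.$$
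\end{theo}

\begin{proof}
By \eqref{interp} and the isoperimetric inequality, it suffices to prove the lower bound for $q=1/2$. Let $\O\in\A_k$ be nonempty with $\PP(\O)<\infty$. Rescale it so that $\PP(\O)=|\O|$; then $\F_{1/2}(\O)^2=T(\O)/|\O|$.

Since $\int_0^1\sum_{j\in\mathbb Z}V_i'(s+j)\,ds=|\O|$, Lemma \ref{cut} provides a grid of unit cubes $Q$ with
$$\sum_Q\PP(\O\cap Q)\le(2d+1)|\O|.$$
Call a nonempty piece $U=\O\cap Q$ \emph{good} if $\PP(U)\le(4d+2)|U|$. The good pieces carry at least half of the volume, so there are at least $|\O|/2$ of them.

Let $U$ be good. The isoperimetric inequality gives $|U|\ge c_1$. Since $U$ lies in a unit cube, \eqref{bounds} shows that its parallels satisfy $L(t)\le C_1(1+kt)$. So $|U(t_0)|\ge c_1/2$ for $t_0=c_2k^{-1/2}$, if the dimensional constant $c_2\le1$ is small enough. Let
$$g(t)=\frac{\log(1+kt)}k,\qquad u=g\big(\min(\delta_U,t_0)\big).$$
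Then $\int u\ge c_1g(t_0)/2$ and $\int|\nabla u|^2\le C_1g(t_0)$. Thus
$$T(U)\ge\frac{c_1^2}{4C_1}\,\frac{\log(1+c_2\sqrt k)}k\ge c_3\frac{\log k}k.$$
Summing over the good pieces proves the lower bound.

For the upper bound we use a periodic perforation, as in \cite{CM,BBP1}. Let $n=\lfloor\sqrt k\rfloor$ and divide the unit square into $n^2$ equal squares. Remove from each the concentric closed disc of radius $\eps=1/(4n^2)$, and call $U$ the resulting set. For $u\in C_c^\infty(U)$, in polar coordinates in one of the small squares,
$$u(r,\theta)^2\le\log(4n)\int_\eps^r|\partial_su(s,\theta)|^2s\,ds.$$
Integration gives $\int u^2\le\frac{\log(4n)}{4n^2}\int|\nabla u|^2$, so $T(U)\le\log(4n)/(4n^2)$. The set $U\times(0,1)^{d-2}$ is in $\A_k$ and satisfies the same bound. Its perimeter is at most $2d+\pi/2$ and its volume is at least $1-\pi/16$.
\end{proof}

We conclude with the existence of an optimal domain. For $d\ge3$ the perimeter of a connected set does not control its diameter, so we adapt the truncation argument usual in isoperimetric problems.

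\begin{theo}\label{exist}
Let $0<q<1/2$ and $k\ge0$. There is a nonempty $\O^\star\in\A_k$ with $\F_q(\O^\star)=m_{q,k}$. Moreover $m_{q,k+1}<m_{q,k}$, so every minimizer in $\A_k$ has exactly $k$ holes on some complex line.
\end{theo}

\begin{proof}
Write $m=m_{q,k}$. Both $m$ and $m_{1/2,k}$ are positive by Theorem \ref{order}, since the classes increase with $k$. Take $\O_n\in\A_k$ with $|\O_n|=1$ and $\F_q(\O_n)\le m+1/n$. The sequence $T(\O_n)$ is bounded, and so is $\PP(\O_n)$, by \eqref{interp}.

Fix $n$ and $i$. Let $V(s)=|\O_n\cap\{x_i<s\}|$, and let $\O^\pm$ be the parts of $\O_n$ on the two sides of $\{x_i=s\}$. Put $\theta=\alpha_q/(1+q)$, which lies in $(0,1)$ because $q<1/2$. We have $\PP(\O^\pm)T^q(\O^\pm)\ge m|\O^\pm|^{\alpha_q}$. H\"older's inequality and Lemma \ref{cut} give, for a.e.\ $s$,
\begin{align*}
m\big(V^\theta+(1-V)^\theta\big)^{1+q}&\le\Big(\sum_\pm\PP(\O^\pm)^{\frac1{1+q}}T(\O^\pm)^{\frac q{1+q}}\Big)^{1+q}\\
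&\le\big(\PP(\O_n)+2V'\big)T^q(\O_n)\le m+\frac1n+CV'.
\end{align*}
With $w=\min(V,1-V)$ we have $V^\theta+(1-V)^\theta\ge1+(1-2^{\theta-1})w^\theta$. Hence there are $c>0$, independent of $n$, and $\eta_n\to0^+$ such that $V'\ge cw^\theta$ a.e.\ in the interval $\{w\ge\eta_n\}$. The length of this interval is at most
$$D=\frac1c\int_0^1\min(t,1-t)^{-\theta}dt<\infty.$$
Each of the two adjacent unit intervals contains a point where $V'\le\eta_n$.

We cut at these two points in every coordinate direction and keep the central piece $\O_n'\in\A_k$. After a translation it lies in a fixed cube of side $D+2$, and
$$1-2d\eta_n\le|\O_n'|\le1,\qquad\PP(\O_n')\le\PP(\O_n)+4d\eta_n,\qquad T(\O_n')\le T(\O_n).$$
So $(\O_n')$ is an equi-bounded minimizing sequence. Let $\O^\star$ be the co-Hausdorff limit of a subsequence. By Theorems \ref{volume} and \ref{sverak}, we have $\O^\star\in\A_k$, $|\O^\star|=1$ and $\F_q(\O^\star)\le m$. Thus $\O^\star$ is a minimizer.

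For the last assertion, assume $0\in\O^\star$ and let $\O_\eps=\O^\star\cap\{x_1^2+x_2^2>\eps^2\}$. This set is pseudoconvex. On each complex line we have removed a convex set, so $\O_\eps\in\A_{k+1}$. Clearly $|\O_\eps|\ge1-C\eps^2$, and the argument of Lemma \ref{cut} gives $\PP(\O_\eps)\le\PP(\O^\star)+C\eps$.

Near the origin, $u_{\O^\star}-u_{\O_\eps}$ is bounded below on the removed tube by a positive constant independent of $\eps$. We estimate its Dirichlet integral on the planes parallel to the $(x_1,x_2)$-plane by the capacity of a disc of radius $\eps$ in a fixed larger disc. By \eqref{drop} this gives $T(\O_\eps)\le T(\O^\star)-c/|\log\eps|$. Hence $\F_q(\O_\eps)<m$ for small $\eps$.
\end{proof}

\section{Conclusions}

Planar sets with at most one hole and convex sets in $\R^d$ are the two classical settings of P\'olya's inequality. Both are contained in the classes $\A_1$ considered here, and the same proof covers them. The computation in Theorem \ref{tpolya} also gives $\int|\nabla u|^p\le\PP(\O)^p\int|f'|^p$ for every $p>1$, so the comparison with a slab extends to the $p$-torsion and to the first eigenvalue of the $p$-Laplacian.

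Theorem \ref{sverak} needs no bound on the perimeter. It shows that the sets of $\A_k$ contained in a given ball form a compact class for $\gamma$-convergence. Every $\gamma$-lower semicontinuous functional therefore has a minimizer in this class.

We have not proved any regularity of the optimal sets of Theorem \ref{exist}. In particular we do not know whether $\PP(\O^\star)=P(\O^\star)$, the analogue of the question on internal fractures raised in \cite{BBP2}. For $d\ge3$ and $k\ge2$, we also do not know whether $m_{1/2,k}$ is attained, or whether it is strictly smaller than its planar value.

\end{document}
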